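# Worst-Case Łojasiewicz Exponents of Spherical Biquadratic Programming and Its Multilinear Reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal alternating minimization (PAM) algorithm treats $m\times n$ spherical biquadratic programming through a multilinear reformulation. Chen, Chen and Qi obtained for it the Kurdyka–Łojasiewicz (KL) exponent $1-1/N$ and the rate $O(k^{-1/(N-2)})$, with $N=4\cdot81^{m+n}$. For $2\le m\le n$, we determine the worst-case value of $N$ up to a factor $C^m$, where $C$ is an absolute constant. It is $(n/m)^{m-1}$ for the biquadratic problem and $(n/m)^{2m-2}$ for the reformulation. Thus, up to this factor, the reformulation squares $N$. PAM realizes both lower bounds. The first occurs at a global minimizer, from an open set of initial points. The second occurs at a saddle point, from special initial points and with positive proximal parameters; zero parameters are covered at the loss of a factor depending only on $m$. For $m=2$, the worst-case value for the biquadratic problem is exactly $2n$.

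**Keywords.** Biquadratic tensor · KL exponent · Proximal alternating minimization · Lower bound

## 1 Introduction

Let $\mathcal A$ be an $m\times n$ biquadratic tensor with $2\le m\le n$. We study the biquadratic polynomial programming (BPP) problem
$$\min\ f(x,y)=\mathcal Axyxy\quad\text{s.t.}\quad (x,y)\in\mathbb D_1=S^{m-1}\times S^{n-1}.\tag{1}$$
It appears in elasticity and in quantum entanglement, and it is NP-hard [17]. Chen et al. [4] replaced it by the biquadratic multilinear programming (BMP) problem
$$\min\ F_\alpha(t)=\mathcal Auvwz-\alpha\langle u,w\rangle\langle v,z\rangle\quad\text{s.t.}\quad t=(u,v,w,z)\in\mathbb D_2=\mathbb D_1\times\mathbb D_1,\tag{2}$$
where $\alpha\ge\|\mathcal A\|_F$, and applied PAM to (2). Recently, Chen, Chen and Qi [3] showed that every optimal solution of (2) yields optimal solutions of (1). They also gave the KL exponent $1-1/N$ with $N=4\cdot 81^{m+n}$, and hence the rate $\|t^{(k)}-\bar t\|=O(k^{-1/(N-2)})$. In their experiments, however, PAM stops after a few iterations. It is therefore natural to ask how far $N$ can be reduced.

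On one hand, general estimates are exponential in the number of variables. This holds for the bound of D'Acunto and Kurdyka [6] used in [3], for the bound of Gwoździewicz [12] at strict local minimizers, and for the bounds of Dinh and Pham [7] for eigenvalue functions. For unstructured polynomials, exponential growth is forced by the chain $x_1^{2d}+\sum_i(x_{i-1}-x_i^d)^2$; see Kollár [15]. On the other hand, structure can remove the dependence on the dimension. Chen, Pan and Qi [5] proved the sharp exponent $3/4$ for piecewise linear-quadratic functions on one sphere, and Elhishi et al. [9] found sharp exponents for deep matrix factorization whose worst case depends only on the depth.

Without proximal terms, PAM is the higher-order power method. Uschmajew [19] proved that this method converges. Hu and Li [13] derived an explicit sublinear rate from [6], together with linear convergence for almost all tensors. Espig and Khachatryan [10] gave examples of sublinear convergence. To our knowledge, none of these works gives a lower bound for (1) or (2) that grows with $m$ and $n$.

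Let $N_1(m,n)$ and $N_2(m,n)$ be the worst-case values of $N$ for (1) and (2), as defined in Section 2. Put $p=m-1$. Our contributions are the following.

(1) For the BPP, we prove
$$2\lceil n/p\rceil^{p}\le N_1(m,n)\le 4^{p}\binom{m+n-2}{p},\qquad N_1(2,n)=2n$$
(Theorems 3 and 4). PAM realizes the lower bound at a global minimizer, from an open set of initial points, for every $\alpha\ge\|\mathcal A\|_F$ and all nonnegative proximal parameters.

(2) For the BMP, we prove
$$4\Big\lfloor \frac n{8p}\Big\rfloor^{2p}\le N_2(m,n)\le \min\Big\{9^{m+n},\ 64^{p}\binom{2p+2n}{2p}\Big\}$$
(Theorems 5 and 6). Hence, for fixed $m$, we have $N_1=\Theta(n^{m-1})$ but $N_2=\Theta(n^{2m-2})$. The lower bound is our main construction. It comes from saddle points of (2) that correspond to no KKT point of (1). With positive proximal parameters, PAM realizes it from special initial points. A variant with $4m^2p$ in place of $8p$ covers zero parameters as well. In terms of $m+n$ alone, the base $81$ can be lowered to $9$, but by Theorem 4 not below the golden ratio.

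(3) The squaring can be avoided. If $\alpha\ge2\|\mathcal A\|_F>0$ and PAM starts with $u=w$ and $v=z$, then the upper bounds for the BPP govern its rate (Theorem 7).

Section 2 collects tools for KL exponents. Section 3 converts exponents into upper and lower rates for PAM. Sections 4 and 5 treat the BPP and the BMP, respectively, and Section 6 lists what remains open.

## 2 Preliminaries

A biquadratic tensor $\mathcal A=(a_{ijkl})$, with $i,k\in[m]$ and $j,l\in[n]$, satisfies $a_{ijkl}=a_{kjil}=a_{ilkj}$. We write $\mathcal Auvwz=\sum a_{ijkl}u_iv_jw_kz_l$ and $f_\alpha(x,y)=f(x,y)-\alpha\|x\|^2\|y\|^2$. Throughout, $\alpha\ge\|\mathcal A\|_F$, so $f_\alpha\le0$.

The restriction of $F_\alpha$ to $\mathbb D_2$ is denoted by $\Phi$. Its critical points are the KKT points of (2), and $\|\operatorname{grad}\Phi(t)\|$ is the quantity $\operatorname{dist}(0,\partial\varphi(t))$ of [3]. We write $a\asymp b$ if $cb\le a\le Cb$ for positive constants $c,C$. Unless called absolute, constants may depend on the tensor, the parameters and the initial point. A *unit* is an analytic function that is nonzero at the point under consideration.

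Let $\bar t$ be a critical point of an analytic function $h$. We call $N\ge2$ **admissible** at $\bar t$ if, for some $c>0$,
$$\|\operatorname{grad}h(t)\|\ge c\,|h(t)-h(\bar t)|^{1-1/N}\quad\text{for all $t$ near }\bar t.\tag{3}$$
The infimum of the admissible numbers is the **order** of $h$ at $\bar t$. We define $N_1(m,n)$ as the supremum of the order of $f|_{\mathbb D_1}$ over all tensors and KKT points. We define $N_2(m,n)$ in the same way for $\Phi$, taking the supremum over $\alpha\ge\|\mathcal A\|_F$ too.

We use the analytic splitting lemma [1]. Suppose that $h(a,b)$ has a critical point at $0$ and that $\nabla^2_{bb}h(0)$ is nonsingular. Let $b(a)$ solve $\nabla_bh=0$. Then there are analytic coordinates $(a,\zeta)$, with $\zeta=0$ exactly when $b=b(a)$, in which
$$h=h(a,b(a))+\tfrac12\zeta^\top J\zeta .$$
Here $J=\operatorname{diag}(\pm1)$ has the signature of $\nabla^2_{bb}h(0)$. Passing from $h$ to $h(a,b(a))$ is called *eliminating* $b$.

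For even $N\ge4$, we say that $h$ has a *normal form of order $N$* at $\bar t$ if
$$h=h(\bar t)+s^N+\tfrac12\zeta^\top J\zeta\tag{4}$$
in analytic coordinates $(s,\zeta)$ or $(s,\zeta,\vartheta)$ centered at $\bar t$, where $s$ and $\vartheta$ are scalars. The normal form is *definite* if $J=I$ and there is no $\vartheta$.

**Lemma 1.** (i) *The set of admissible numbers is unchanged by an analytic change of coordinates, by multiplying $h-h(\bar t)$ by a unit, by dropping a variable on which $h$ does not depend, and by elimination.*

(ii) *The function (4) has order $N$, and it has no KL exponent smaller than $1-1/N$.*

(iii) *If $h(s,\zeta)-h(0)\asymp s^N+\|\zeta\|^2$ with $N\ge 4$ even, then $h$ has a definite normal form of order $N$.*

*Proof.* (i) Assume $h(\bar t)=0$. The claims on coordinates and unused variables are clear. For a unit $U$, we have $\nabla(Uh)=U\nabla h+h\nabla U$, and the last term is $o(|h|^{1-1/N})$. For elimination, use
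$$|h_0+\tfrac12\zeta^\top J\zeta|^{1-1/N}\le|h_0|^{1-1/N}+\|\zeta\|\qquad(\|\zeta\|\le1)$$
in one direction, and put $\zeta=0$ in the other.

(ii) By (i), $N$ is admissible. On the $s$-axis, $h-h(\bar t)=s^N\ge0$ and the gradient has norm $\asymp|s|^{N-1}$.

(iii) The Hessian in $\zeta$ is positive definite. Eliminating $\zeta$ leaves $\min_\zeta h-h(0)\asymp s^N$, which is the $N$-th power of an analytic coordinate. $\square$

The upper bounds rest on the two-homogeneous Bézout theorem [18]. It states that $a+b$ polynomial equations on $\mathbb C^a\times\mathbb C^b$, of bidegrees at most $(d_i,d_i')$, have no more isolated solutions than the coefficient of $S^aT^b$ in $\prod_i(d_iS+d_i'T)$. Let
$$B_d(a,b)=\sum_j\binom aj\binom bj(d-1)^{a-j}(2d)^j$$
be the coefficient of $S^aT^b$ in $((d-1)S+2T)^a(dS+T)^b$. For $a,b\ge1$ and $d\ge2$, evaluation at $S=T=1$ and Vandermonde's identity give
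$$1+B_d(a,b)\le\min\Big\{(d+1)^{a+b},\ (2d)^a\binom{a+b}a\Big\}.\tag{5}$$

The next lemma allows nonisolated critical points. The idea of reading Łojasiewicz exponents from divisors on a normalization is due to Lejeune-Jalabert and Teissier [16]. Bounding the multiplicities of these divisors by a Bézout number follows Ein and Lazarsfeld [8].

**Lemma 2.** *Let $d\ge2$, and let $g$ be a real polynomial on $\mathbb R^a\times\mathbb R^b$ of bidegree at most $(d,2)$. Then $1+B_d(a,b)$ is admissible at every critical point $\bar x$ of $g$.*

*Proof.* Put $\ell=a+b$ and $B=B_d(a,b)$. We may assume that $g$ is nonconstant and $g(\bar x)=0$. Let $\Gamma$ be the normalization of the closure of
$$\Gamma^0=\{(x,\omega,\varepsilon)\in\mathbb C^{2\ell+1}:\ \nabla g(x)=\varepsilon\omega,\ \varepsilon\ne0\}\cong\mathbb C^\ell\times\mathbb C^*.$$
The normalization map is finite, and it is an isomorphism where $\varepsilon\neq0$.

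Let $Z$ be a component of $\{\varepsilon=0\}$ in $\Gamma$, so $\dim Z=\ell$. At a general point of $Z$, both $\Gamma$ and $Z$ are smooth, and $\varepsilon=\tau^r$ for a holomorphic local coordinate $\tau$. Moreover, the finite map $(x,\omega):Z\to\mathbb C^{2\ell}$ is an immersion there.

We first show that $r\le B$. For a general matrix $L$, the graph of $L$ is complementary to the image of the tangent space of $Z$. Then $(\tau,\omega-Lx)$ is a local coordinate system on $\Gamma$. Let $\omega_0$ be the value of $\omega-Lx$ at the chosen point. For small $\varepsilon_0\ne0$, the equations $\tau^r=\varepsilon_0$ and $\omega-Lx=\omega_0$ give $r$ distinct isolated solutions of
$$\nabla g(x)=\varepsilon_0(Lx+\omega_0).$$
This system has $a$ equations of bidegree at most $(d-1,2)$ and $b$ equations of bidegree at most $(d,1)$. Hence $r\le B$.

Next, $dg=\varepsilon\sum_j\omega_j\,dx_j$ is divisible by $\tau^r$. Therefore $g$ equals a constant $c_Z$ on $Z$, and $g-c_Z$ vanishes along $Z$ to order at least $r+1$.

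Remove from $\Gamma$ the finitely many sets $\{g=c_Z\}$ with $c_Z\ne0$. Since $B(r+1)\ge(B+1)r$, the function $g^B/\varepsilon^{B+1}$ has no pole along any remaining divisor. By normality it is regular. For small $\delta$, it is thus bounded on the compact set where $\|x-\bar x\|\le\delta$, $\|\omega\|\le1$ and $|\varepsilon|\le1$.

For real $x$ near $\bar x$ with $\nabla g(x)\ne0$, take $\varepsilon=\|\nabla g(x)\|$. This gives $|g(x)|^B\le C\|\nabla g(x)\|^{B+1}$, and continuity covers the other points. $\square$

## 3 Convergence rates of proximal alternating minimization

Fix $\gamma_1,\dots,\gamma_4\ge0$. One PAM iteration $t\mapsto t^+$ updates $u,v,w,z$ in this order. The first update is
$$u^+\in\arg\min_{\|u'\|=1}\Big[F_\alpha(u',v,w,z)+\frac{\gamma_1}2\|u'-u\|^2\Big],$$
and the others are analogous and use the newest blocks. The output for (1) is the best of the pairs $(u,v),(u,z),(w,v),(w,z)$. We omit the stopping test. Lemma 3 and Theorem 1 follow standard arguments [2, 3, 19], and we include them because the lower bounds need the same estimates.

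**Lemma 3.** (i) *Let $\rho=\min_i\gamma_i+\max\{0,-\Phi(t)\}$. Then*
$$\Phi(t)-\Phi(t^+)\ge\frac\rho2\|t^+-t\|^2,\qquad\|\operatorname{grad}\Phi(t)\|\le C\|t^+-t\|.$$

(ii) *Let $\bar t$ be a KKT point with $\Phi(\bar t)<\min_i\gamma_i$. Near $\bar t$, the map $t\mapsto t^+$ is analytic and $\|t^+-t\|\asymp\|\operatorname{grad}\Phi(t)\|$.*

*Proof.* Consider the first block, and put $g=\nabla_uF_\alpha(t)$ and $\mu=\|\gamma_1u-g\|$. Then
$$\mu u^+=\gamma_1u-g=(\gamma_1-\Phi(t))\,u-\operatorname{grad}_u\Phi(t).$$
Hence $\mu\ge\max\{0,-\Phi(t)\}$, and the objective decreases by
$$\langle g,u-u^+\rangle=\tfrac12(\gamma_1+\mu)\|u^+-u\|^2 .$$
Projection onto $u^\perp$ gives $\|\operatorname{grad}_u\Phi(t)\|\le\mu\|u^+-u\|$. In case (ii), $\gamma_1-\Phi(t)$ is bounded below by a positive constant. So $u^+$ is analytic in $t$, and $\|u^+-u\|\le C\|\operatorname{grad}_u\Phi(t)\|$. Both claims follow by treating the four blocks in turn, since $\operatorname{grad}\Phi$ is Lipschitz. $\square$

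Suppose that $\rho$ is bounded away from zero and that (3) holds at $t$. Suppose also that $e=\Phi(t)-\Phi(\bar t)>0$ and $e^+=\Phi(t^+)-\Phi(\bar t)\ge0$. Lemma 3 and the concavity of $e\mapsto e^{1/N}$ yield
$$\|t^+-t\|\le C\big(e^{1/N}-(e^+)^{1/N}\big),\qquad e-e^+\ge c\,e^{2-2/N}.\tag{6}$$

**Theorem 1.** *Let $\{t^{(k)}\}$ be a PAM sequence. Assume that $\min_i\gamma_i>0$, or that $\Phi(t^{(k)})<0$ for some $k$. Then the sequence converges to a KKT point $\bar t$. If $N>2$ is admissible at $\bar t$, then $\|t^{(k)}-\bar t\|=O(k^{-1/(N-2)})$.*

*Proof.* By Lemma 3, any cluster point $\bar t$ is a KKT point. By Łojasiewicz's inequality, some $N>2$ is admissible there. Put $e_k=\Phi(t^{(k)})-\Phi(\bar t)$. If some $e_k$ is zero, the sequence is eventually constant.

Otherwise, the first inequality in (6) keeps a tail of the sequence near $\bar t$, and it gives $\|t^{(k)}-\bar t\|\le Ce_k^{1/N}$. The second gives $e_{k+1}^{2/N-1}-e_k^{2/N-1}\ge c$. Hence $e_k=O(k^{-N/(N-2)})$. $\square$

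A large order alone does not show that PAM is slow. The next theorem produces slow sequences, even at saddle points. Its first step is related to the analysis of Gauss–Seidel iterations at indefinite critical points in [11], and its second step is a Lyapunov–Perron argument.

**Theorem 2.** *Suppose that $\Phi$ has a normal form (4) of order $N$ at $\bar t$, that $\Phi(\bar t)\le0$, and that $\Phi(\bar t)<\min_i\gamma_i$. Then some PAM sequence converges to a KKT point $t^*$ with*
$$\|t^{(k)}-t^*\|\asymp k^{-1/(N-2)},\qquad \Phi(t^{(k)})-\Phi(t^*)\asymp k^{-N/(N-2)}.\tag{7}$$
*The point $t^*$ can be taken arbitrarily close to $\bar t$, and $t^*=\bar t$ if there is no $\vartheta$. If the normal form is definite, there is $s_*>0$ such that (7) holds for every initial point with $0<s<s_*$ and $\|\zeta\|<s^{N-1}$.*

*Proof.* We keep $\vartheta$ in the notation; it is to be ignored when absent. By Lemma 3, near $\bar t$,
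$$\|t^+-t\|\asymp|s|^{N-1}+\|\zeta\|,\qquad\Phi(t)-\Phi(t^+)\ge c\|t^+-t\|^2.\tag{8}$$
In particular, $\zeta^+=O(|s|^{N-1})$ when $\zeta=0$. Hence there is a constant matrix $G$ with
$$\zeta^+=G\zeta+O(|s|^{N-1})+O\big(\|\zeta\|(|s|+\|\zeta\|+|\vartheta|)\big).\tag{9}$$

*Step 1: the spectrum of $G$.* Put $s=\vartheta=0$ in (8), and compare the terms of second order in $\zeta$. This shows that $J-G^\top JG$ is positive definite. If $G\zeta=\nu\zeta$ for a nonzero complex vector $\zeta$, then $(1-|\nu|^2)\zeta^*J\zeta>0$. Thus $|\nu|\ne1$, and $|\nu|<1$ when $J=I$.

Let $\Pi_-$ and $\Pi_+$ be the spectral projections of $G$ for the eigenvalues inside and outside the unit circle. With negative powers taken on the range of $\Pi_+$, we have
$$\Sigma=\sum_{j\ge0}\|G^j\Pi_-\|+\sum_{j\ge1}\|G^{-j}\Pi_+\|<\infty .$$

*Step 2: a candidate sequence.* For $s>0$, put $\omega=\zeta/s^{N-1}$. By (8) and (9), there is a constant $C_0$ with the following property. For every $R$ and all sufficiently small $\delta$, on the set
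$$\Omega=\{0<s\le\delta,\ |\vartheta|\le\delta,\ \|\omega\|\le R\}$$
we have $s^+\ge s/2$ and
$$\omega^+=G\omega+\epsilon(s,\omega,\vartheta),\qquad\|\epsilon\|\le C_0,$$
with $\epsilon$ continuous. Indeed, $s^+/s\to1$ uniformly as $\delta\to0$, and the last term of (9), divided by $s^{N-1}$, tends to zero uniformly.

Take $R=(1+C_0)\Sigma$. Decrease $\delta$ so that $s^N/2\le\Phi-\Phi(\bar t)\le2s^N$ holds on $\Omega$ and on its image. Then (6) applies on $\Omega$.

Fix $s_0\in(0,\delta)$ and $\vartheta_0=0$, and fix $\omega_*$ in the range of $\Pi_-$ with $\|\omega_*\|<1$. Given a sequence with $\|\omega_k\|\le R$, define points $t_k=(s_k,\omega_k,\vartheta_k)\in\Omega$ recursively: $s_{k+1}$ and $\vartheta_{k+1}$ are the corresponding coordinates of $t_k^+$, truncated to $[-\delta,\delta]$. Put $\epsilon_k=\epsilon(t_k)$ and
$$\tilde\omega_k=G^k\omega_*+\sum_{0\le j<k}G^{k-1-j}\Pi_-\epsilon_j-\sum_{j\ge k}G^{k-1-j}\Pi_+\epsilon_j .$$
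Then $\|\tilde\omega_k\|\le R$. Each $\epsilon_j$ depends continuously on $\omega_0,\dots,\omega_j$, and the series converge uniformly. So $(\omega_k)\mapsto(\tilde\omega_k)$ is a continuous self-map of a countable product of balls. By the Schauder–Tychonoff theorem it has a fixed point, and this fixed point satisfies $\omega_{k+1}=G\omega_k+\epsilon_k$.

*Step 3: no truncation occurs.* Suppose that $t_0,\dots,t_k$ are consecutive PAM iterates. Summing (6) gives $\|t_k^+-t_0\|\le Cs_0$, where $C$ does not depend on $k$, $s_0$ or $\omega_*$. If $s_0$ is below a suitable $s_*$, no truncation occurs at step $k$, and so $t_{k+1}=t_k^+$. By induction, $\{t_k\}$ is a PAM sequence in $\Omega$.

*Step 4: the rate.* As in Theorem 1, (6) gives $s_k=O(k^{-1/(N-2)})$ and convergence to a point $t^*$ with $\|t_k-t^*\|\le Cs_k$. At $t^*$ we have $s=0$ and $\zeta=0$, so $\|t_k-t^*\|\asymp s_k$. By (8), $|s_{k+1}-s_k|\le Cs_k^{N-1}$, and hence $s_{k+1}^{2-N}\le s_k^{2-N}+C$. Therefore $s_k\ge ck^{-1/(N-2)}$, which proves (7).

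In the definite case, $\Pi_+=0$. Then $\omega_0=\omega_*$ is an arbitrary point of the open unit ball. $\square$

## 4 KL exponents of spherical biquadratic programming

We begin with the upper bound.

**Theorem 3.** *At every KKT point of (1), the number*
$$1+B_2(m-1,n-1)\le\min\Big\{3^{m+n-2},\ 4^p\binom{m+n-2}p\Big\}$$
*is admissible. If $m=2$, then $2n$ is admissible.*

*Proof.* Let $(\bar x,\bar y)$ be a KKT point with value $\lambda$. Use the affine charts $x\in\bar x+\bar x^\perp$ and $y\in\bar y+\bar y^\perp$. In these charts, $f|_{\mathbb D_1}-\lambda$ is a unit times
$$g=f(x,y)-\lambda\|x\|^2\|y\|^2 .$$
The first claim follows from Lemmas 1 and 2 and from (5).

Now let $m=2$. Let $s$ be the affine coordinate of $x$, and let $y$ vary freely near $\bar y$ in $\mathbb R^n$. By homogeneity and Lemma 1, the admissible numbers do not change. We have $g=y^\top Q(s)y$, where $Q(s)$ is symmetric with entries of degree at most two.

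By Rellich's theorem [14], $Q(s)$ is diagonalized by an analytic orthogonal matrix. After rescaling the coordinates,
$$g=\sum_jg_j,\qquad g_j=\pm s^{k_j}\eta_j^2,$$
near a point $(0,\bar\eta)$ with $\bar\eta\ne0$. The sum runs over the eigenvalues that are not identically zero. Up to sign, their product is a coefficient of the characteristic polynomial of $Q(s)$. Hence $\sum k_j\le2n$, and $\sum k_j\le 2n-2$ if some eigenvalue vanishes identically.

Suppose that some $k_j\ge2n-1$. Then all $n$ terms are present, and the other exponents sum to at most one. Criticality forces $\bar\eta_i=0$ for $i\ne j$, so $\bar\eta_j\ne0$. If $k_j=2n$, all other exponents vanish and Lemma 1 gives the claim. We may therefore assume that all $k_j\le2n-1$, and that $\bar\eta_j\ne0$ if equality holds.

Write $\|\nabla g\|=\varepsilon^{2n-1}$ with $\varepsilon\le1$. We must show that $g=O(\varepsilon^{2n})$. This is clear unless some index is *large*, meaning that $|g_j|>\varepsilon^{2n}$. Since $|s|^{k_j}|\eta_j|\le\varepsilon^{2n-1}$, a large index satisfies
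$$|\eta_j|>\varepsilon\qquad\text{and}\qquad|s|^{k_j}<\varepsilon^{2n-2}.$$

Let $k$ be the least exponent of a large index. Then $k\ge1$ and $|s|=O(\varepsilon)$, where for $k=2n-1$ we use $\bar\eta_j\neq0$. Terms with $k_j<k$ are not large. If some $k_j>k$, then $k\le n-1$. In that case $|s|<\varepsilon^2$, and $|g_j|\le C|s|^{k+1}\le C\varepsilon^{2n}$. Consequently,
$$kg=s\,\partial_sg+\sum_j(k-k_j)g_j=O(\varepsilon^{2n}).\qquad\square$$

Next, we compare (1) and (2) near the diagonal of $\mathbb D_2$.

**Lemma 4.** *Let $(\bar x,\bar y)\in\mathbb D_1$ and $f_\alpha(\bar x,\bar y)<0$. Near $(\bar x,\bar y,\bar x,\bar y)$, there are analytic coordinates $(x,y,\zeta)$ in which $\Phi=f_\alpha(x,y)+\frac12\|\zeta\|^2$, and in which $\zeta=0$ means $u=w=x$ and $v=z=y$.*

*Proof.* Write $u,w=\sqrt{1-\|a\|^2}\,x\pm a$ and $v,z=\sqrt{1-\|b\|^2}\,y\pm b$. Here $a\perp x$ and $b\perp y$ are expressed in analytic orthonormal frames. By the symmetries of $\mathcal A$,
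$$\Phi=(1-\|a\|^2)(1-\|b\|^2)f_\alpha(x,y)-(1-\|b\|^2)f_\alpha(a,y)-(1-\|a\|^2)f_\alpha(x,b)+f_\alpha(a,b).$$
This function is even in $(a,b)$. Since $f_\alpha\le0$, its quadratic part in $(a,b)$ at the base point is at least $|f_\alpha(\bar x,\bar y)|(\|a\|^2+\|b\|^2)$. Now eliminate $(a,b)$. $\square$

The lower bound for the BPP is a bilinear version of the chain in [15].

**Theorem 4.** *There is a positive semi-definite $m\times n$ biquadratic tensor for which (1) has a global minimizer of order $N\ge2\lceil n/p\rceil^p$. Here $N=2n$ if $m=2$. If $m=n$, then $N$ is twice the $(2n-1)$-th Fibonacci number.*

*For every $\alpha\ge\|\mathcal A\|_F$ and all $\gamma_i\ge0$, PAM converges to the corresponding global minimizer of (2) at the rate (7) from a nonempty open set of initial points. This set contains points with $u=w$ and $v=z$.*

*Proof.* Index the coordinates as $x_0,\dots,x_p$ and $y_0,\dots,y_{n-1}$. Write $n-1=r_1+\dots+r_p$ with $r_i\ge\lfloor(n-1)/p\rfloor$. Form a list $\chi_1,\dots,\chi_\ell$ of the $\ell=m+n-2$ variables with positive index: first $x_1$, then $r_1$ of the $y$-variables, then $x_2$, then the next $r_2$ of the $y$-variables, and so on.

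Let $\pi_j$ be the product of the last $x$-variable and the last $y$-variable among $y_0,\chi_1,\dots,\chi_j$. Put $\hat\chi_j=\chi_jy_0$ if $\chi_j$ is an $x$-variable, and $\hat\chi_j=x_0\chi_j$ otherwise. Define
$$f=\sum_{j=1}^{\ell-1}(\hat\chi_{j+1}-\pi_j)^2+\pi_\ell^2 .$$
This is a sum of squares of bilinear forms, and it vanishes at the origin of the chart $x_0=y_0=1$.

In this chart, $s=x_1$ and $\zeta_j=\chi_{j+1}-\pi_j$ form a triangular system of coordinates. On $\zeta=0$ we have $\pi_j=s^{h_j}$ for positive integers $h_j$. Thus $\pi_\ell=s^{h_\ell}+O(\|\zeta\|)$, and
$$f|_{\mathbb D_1}\asymp\|\zeta\|^2+s^{2h_\ell}.$$
By Lemmas 1 and 4, both $f|_{\mathbb D_1}$ and $\Phi$ have definite normal forms of order $N=2h_\ell$. The value of $\Phi$ at this point is $-\alpha<0$, which is optimal by the equivalence in [4]. Theorem 2 gives the rate, and the initial points with $\zeta=0$ in the normal form of $\Phi$ satisfy $u=w$ and $v=z$.

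It remains to estimate $h_\ell$. Let $(a,b)$ be the exponents of $s$ in the last $x$-variable and the last $y$-variable, so that $h_j=a+b$. Initially $(a,b)=(1,0)$. Appending an $x$-variable gives $(a+b,b)$, and appending a $y$-variable gives $(a,a+b)$. Hence
$$h_\ell\ge\prod_{i=1}^p(r_i+1)\ge\lceil n/p\rceil^p .$$
For $p=1$ we get $h_\ell=n$. For $m=n$, the $h_j$ are the Fibonacci numbers $1,2,3,5,\dots$. $\square$

**Example 1.** For $m=n=3$, the size of an elasticity tensor, the construction gives
$$f=(x_0y_1-x_1y_0)^2+(x_2y_0-x_1y_1)^2+(x_0y_2-x_2y_1)^2+x_2^2y_2^2 .$$
Along $x=(1,s,s^2)$ and $y=(1,s,s^3)$, it equals $s^{10}$. Thus PAM converges at the rate $k^{-1/8}$ from an open set of initial points.

## 5 KL exponents of the multilinear reformulation

Away from the diagonal, Lemma 4 does not apply, and we obtain a larger upper bound.

**Theorem 5.** *At every KKT point of (2), the number $\min\{9^{m+n},\,64^p\binom{2p+2n}{2p}\}$ is admissible.*

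*Proof.* Let $\lambda$ be the value at the KKT point. Consider
$$g=F_\alpha(u,v,w,z)-\frac\lambda4(\|u\|^2+\|w\|^2)(\|v\|^2+\|z\|^2),$$
which has bidegree at most $(2,2)$ in $(u,w)\in\mathbb R^{2m}$ and $(v,z)\in\mathbb R^{2n}$. Write $\|u\|,\|w\|=\rho_1e^{\pm\theta_1}$ and $\|v\|,\|z\|=\rho_2e^{\pm\theta_2}$. Then
$$g=\rho_1^2\rho_2^2\,(\Phi-\lambda\cosh2\theta_1\cosh2\theta_2),$$
where $\Phi$ is evaluated at the normalized vectors. The variables $\theta_i$ can be eliminated if $\lambda\ne0$, and dropped if $\lambda=0$. By Lemma 1, $g$ and $\Phi$ have the same admissible numbers. Lemma 2 and (5) give the bound $9^{m+n}$.

The same argument applies when $u$ and $w$ are kept on their spheres. Give them stereographic coordinates $a,b\in\mathbb R^p$, and multiply $g$ by $(1+\|a\|^2)(1+\|b\|^2)$. The result has bidegree at most $(4,2)$ on $\mathbb R^{2p}\times\mathbb R^{2n}$. Lemma 2 and (5) give the second bound. $\square$

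We now show that the doubled power of $n$ is necessary. For fixed $(u,w)$, problem (2) is a singular value problem for a symmetric matrix. KKT points with $v\ne\pm z$ can arise when two eigenvalues of this matrix sum to zero. We build a chain through all $2p$ coordinates of $(u,w)$, and we use the zero-sum condition as one of its links.

Put $P=2p$ and $X=\frac12(uw^\top+wu^\top)$. Every linear map $M$ from symmetric $m\times m$ matrices to symmetric $n\times n$ matrices defines a biquadratic tensor by $\mathcal Auvwz=v^\top M(X)z$. We use the linear forms
$$\xi_0=2X_{12},\qquad(\xi_1,\dots,\xi_P)=(X_{11},X_{13},\dots,X_{1m},X_{23},\dots,X_{2m},\operatorname{tr}X).$$
At the base point $(u,w)=(e_1,e_2)$, we have $\xi_0=1$, and $\xi_1,\dots,\xi_P$ vanish. Their differentials are $dw_1$, then $\frac12dw_i$ and $\frac12du_i$ for $i\ge3$, and finally $dw_1+du_2$. Hence $\xi=(\xi_1,\dots,\xi_P)$ is a local coordinate system on $S^{m-1}\times S^{m-1}$. Since $\operatorname{tr}X=\langle u,w\rangle$,
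$$\Phi=v^\top\big(M(X)-\alpha\xi_PI\big)z.\tag{10}$$

Fix $r\ge1$. Take a tree with a root $o$ and, for each $i\in[P]$, two paths $(i,+)$ and $(i,-)$ attached to $o$. Each path has $r$ vertices, except that $(P-1,-)$ has $r-1$. Denote the $j$-th vertex from the root by $(i,\pm,j)$.

Let $K(X)$ be the symmetric matrix of size $2Pr$ on this tree with the following entries. The diagonal entry is $0$ at $o$ and $\pm3\xi_0$ at $(i,\pm,j)$. Every edge of the paths $(i,\pm)$, including the edge to $o$, carries the entry $\xi_i$. All other entries are zero.

At the base point, $K$ is diagonal and $0$ is a simple eigenvalue. Let $\kappa(\xi)$ be its analytic continuation, and let $y(\xi)$ be the eigenvector with $y_o=1$.

**Lemma 5.** *The entry $y_{(i,+,j)}$ is a unit times $\xi_i^j$, and $\kappa$ is a unit times $\xi_{P-1}^{2r}$.*

*Proof.* Define $\phi_0=0$ and $\phi_{l+1}(a,b)=1/(a-b^2\phi_l(a,b))$. For $l\ge1$, the function $\phi_l$ is odd in $a$ and is a unit near $(\pm3,0)$. On a path $(i,\pm)$ with $l$ vertices, we solve the eigenvector equations from the far end and get
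$$y_{(i,\pm,j)}=-\xi_i\,\phi_{l-j+1}(\pm3\xi_0-\kappa,\xi_i)\,y_{(i,\pm,j-1)},\qquad y_{(i,\pm,0)}=1 .$$
This proves the first claim.

Let $l_i$ be the number of vertices of $(i,-)$. The equation at the root is
$$\kappa=-\sum_{i=1}^P\xi_i^2\big[\phi_r(3\xi_0-\kappa,\xi_i)+\phi_{l_i}(-3\xi_0-\kappa,\xi_i)\big].$$
The right side has derivative $O(\|\xi\|^2)$ with respect to $\kappa$. Hence $\kappa$ is a unit times the value of the right side at $\kappa=0$. By oddness, all terms with $i\neq P-1$ then cancel, and this value is
$$-\xi_{P-1}^2\,(\phi_r-\phi_{r-1})(3\xi_0,\xi_{P-1}).$$
Finally, $\phi_{l+1}-\phi_l=b^2\phi_{l+1}\phi_l(\phi_l-\phi_{l-1})$. So $\phi_r-\phi_{r-1}$ is a unit times $b^{2r-2}$. $\square$

Define $\eta=L^\top y\in\mathbb R^{P-1}$, with a constant matrix $L$, by
$$\eta_i=y_{(i+1,+,1)}-y_{(i,+,r)}\quad(1\le i\le P-2),\qquad\eta_{P-1}=y_{(P,+,r)}.$$

We treat two cases together, indexed by $\sigma\in\{0,1\}$. In each case, a matrix $E(X)$ has the constant eigenvalues $\pm\sigma$ near the base point, with analytic orthonormal eigenvectors $\psi_\pm$.

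- For $\sigma=0$, let $E$ be the $2\times2$ zero matrix, with $\psi_-=e_1$ and $\psi_+=e_2$.
- For $\sigma=1$, let $E=X\otimes I_m-I_m\otimes X$. The nonzero eigenvalues of $X$ are $(\langle u,w\rangle\pm1)/2$. So $\pm1$ are simple eigenvalues of $E$, and all others lie strictly between them.

Let $\bar\psi_\pm$ be the values at the base point. Put $W=\bar\psi_-\otimes L$ and
$$M(X)=E\otimes I+I\otimes K+\xi_0WW^\top.\tag{11}$$
This matrix is linear in $X$. Its size is $8pr$ for $\sigma=0$, and $4m^2pr$ for $\sigma=1$. If $n$ is larger, we append a diagonal block $3\xi_0I$.

**Lemma 6.** *Near the base point, there is an analytic orthonormal frame in which $M=\operatorname{diag}(\lambda_-,\lambda_+,M')$, where*
$$\lambda_\pm=\kappa\pm\sigma+q_\pm,\qquad q_-\asymp\|\eta\|^2,\qquad |q_+|\le C\|\xi\|^2\|\eta\|^2.$$
*At the base point, neither $\sigma$ nor $-\sigma$ is an eigenvalue of $M'$.*

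*Proof.* We may ignore the appended block. The matrix $M_0=E\otimes I+I\otimes K$ has the eigenvalues $\kappa\pm\sigma$, with unit eigenvectors $\chi_\pm=\psi_\pm\otimes y/\|y\|$. At the base point, the other eigenvalues of $K$ are $\pm3$, so the other eigenvalues of $M_0$ differ from $\pm\sigma$.

At that point, $M_0W=(3-\sigma)W$. Adding $WW^\top$ therefore changes only eigenvalues equal to $3-\sigma$, and it can only increase them. For $\sigma=1$, the eigenvalues $\pm1$ remain simple. For $\sigma=0$, we have $M=\operatorname{diag}(K+\xi_0LL^\top,K)$, and $0$ is simple in each block. In both cases the frame exists and $M'$ has the stated property.

If $\sigma=0$, then $q_+=0$, and the following computation is made within the first block. Put
$$h_\pm=W^\top\chi_\pm=\langle\bar\psi_-,\psi_\pm\rangle\,\eta/\|y\| .$$
Let $R_\pm$ be the inverse of the compression of $M-\lambda_\pm I$ to $\chi_\pm^\perp$, extended by zero. Since $M\chi_\pm=(\kappa\pm\sigma)\chi_\pm+\xi_0Wh_\pm$, the Schur complement formula gives
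$$q_\pm=h_\pm^\top S_\pm h_\pm,\qquad S_\pm=\xi_0I-\xi_0^2W^\top R_\pm W.$$
The matrices $S_\pm$ are continuous in $\xi$. Since $\langle\bar\psi_-,\psi_+\rangle=O(\|\xi\|)$, the bound on $q_+$ follows.

For $q_-$, note that $\|h_-\|\asymp\|\eta\|$. At the base point, $W^\top\chi_-=0$ and $(M-\lambda_-I)W=W(3I+W^\top W)$. Hence, at that point,
$$S_-=I-W^\top W(3I+W^\top W)^{-1}=3(3I+W^\top W)^{-1},$$
which is positive definite. $\square$

**Theorem 6.** *Let $r\ge1$ be an integer and $N=4r^{2m-2}$. Assume one of the following:*

(i) *$\sigma=0$, $n\ge8pr$, and all $\gamma_i>0$;*

(ii) *$\sigma=1$, $n\ge4m^2pr$, and all $\gamma_i\ge0$.*

*Let $\mathcal A$ be defined by (11). For every $\alpha\ge\|\mathcal A\|_F$, problem (2) has a saddle point with value $-\sigma$ and order $N$, and some PAM sequence converges at the rate (7). None of the four pairs formed from the limit of this sequence is a KKT point of (1).*

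*Proof.* In the frame of Lemma 6, write
$$v=(a\cos\theta_1,\ a\sin\theta_1,\ v'),\qquad z=(b\cos\theta_2,\ -b\sin\theta_2,\ z'),$$
where $a=\sqrt{1-\|v'\|^2}$ and $b=\sqrt{1-\|z'\|^2}$. Let $\bar t$ be the point with $\xi=0$, $\theta_1=\theta_2=\pi/4$ and $v'=z'=0$. Put $\vartheta=\theta_1-\theta_2$ and $\beta=\cos(\theta_1+\theta_2)$. Then $(\xi,\vartheta,\beta,v',z')$ are analytic coordinates centered at $\bar t$, and (10) becomes
$$\Phi=ab\,\Psi+v'^\top(M'-\alpha\xi_PI)z',\qquad\Psi=(g-\sigma)\cos\vartheta+\beta H,$$
where
$$g=\frac{q_--q_+}2\asymp\|\eta\|^2,\qquad H=\kappa+\frac{q_-+q_+}2-\alpha\xi_P .$$
Since $g=O(\|\xi\|^2)$ and $H=-\alpha\xi_P+O(\|\xi\|^2)$, the point $\bar t$ is critical, with value $-\sigma$.

The function $\Phi$ is even in $(v',z')$. Its Hessian in these variables at $\bar t$ is
$$\begin{pmatrix}\sigma I&M'\\M'&\sigma I\end{pmatrix},$$
which is nonsingular by Lemma 6. Eliminating $(v',z')$ leaves $\Psi$.

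The Hessian of $\Psi$ in $(\xi_P,\beta)$ has determinant $-\alpha^2$, so $\bar t$ is a saddle point. Since $\partial_\beta\Psi=H$, eliminating $(\xi_P,\beta)$ leaves
$$\big(g|_{\{H=0\}}-\sigma\big)\cos\vartheta.\tag{12}$$

The hypersurface $\{H=0\}$ has coordinates $\xi_1,\dots,\xi_{P-1}$. By Lemma 5, we may instead use $s=\xi_1$ and $\zeta=(\eta_1,\dots,\eta_{P-2})$, because the Jacobian at the origin is triangular with nonzero diagonal.

Consider the curve $\zeta=0$ in this hypersurface. On it, Lemma 5 gives $|\xi_{i+1}|\asymp|\xi_i|^r$ for $i\le P-2$. Therefore
$$|\xi_{P-1}|\asymp|s|^{r^{P-2}},\qquad|\kappa|\asymp|s|^{2r^{P-1}}.$$
On the same curve, $q_\pm=O(\eta_{P-1}^2)=O(\xi_P^{2r})$. So the equation $H=0$ forces $|\xi_P|\asymp|\kappa|$, and
$$|\eta_{P-1}|\asymp|\xi_P|^r\asymp|s|^{2r^P}.$$
Off the curve, $\eta_{P-1}$ changes by $O(\|\zeta\|)$. We conclude that
$$g|_{\{H=0\}}\asymp\|\zeta\|^2+s^{4r^P}=\|\zeta\|^2+s^N .$$

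By Lemma 1, this function has a definite normal form of order $N$. If $\sigma=1$, we eliminate $\vartheta$ from (12). If $\sigma=0$, we absorb the factor $\cos\vartheta$ by rescaling $s$ and $\zeta$. In both cases, $\Phi$ has a normal form (4) of order $N$ at $\bar t$. Since $-\sigma<\min_i\gamma_i$, Theorem 2 gives the rate.

It remains to prove the last claim. At $\bar t$, the vectors $v$ and $z$ are $2^{-1/2}(\bar\psi_-\pm\bar\psi_+)\otimes e_o$. For $x\in\{e_1,e_2\}$, the matrix $xx^\top$ has $\xi_0=0$ and $\xi_P=1$. Thus $M(xx^\top)v$ and $M(xx^\top)z$ have nonzero components at the vertex $(P,+,1)$. So neither $v$ nor $z$ is an eigenvector of $M(xx^\top)$, and none of the four pairs is a KKT point of (1). This property persists near $\bar t$, where the limit can be taken. $\square$

Combining the upper and lower bounds, we obtain the main conclusion.

**Corollary 1.** *For all $2\le m\le n$, with $p=m-1$,*
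$$\Big(\frac np\Big)^{p}\le N_1(m,n)\le\Big(\frac{8en}p\Big)^{p},\qquad\Big(\frac n{16p}\Big)^{2p}\le N_2(m,n)\le\Big(\frac{16en}p\Big)^{2p}.$$
*In particular, $C^{-m}N_1^2\le N_2\le C^mN_1^2$ for an absolute constant $C$.*

*Proof.* The upper bounds follow from Theorems 3 and 5 and from $\binom ab\le(ea/b)^b$. The first lower bound is Theorem 4. The second is trivial if $n<8p$. Otherwise, apply Theorem 6(i) with $r=\lfloor n/(8p)\rfloor\ge n/(16p)$. $\square$

To end this section, we show that a larger shift and a symmetric initial point exclude the limits of Theorem 6.

**Theorem 7.** *Let $\alpha\ge2\|\mathcal A\|_F>0$ and $\gamma_i\ge0$, and let $u^{(0)}=w^{(0)}$ and $v^{(0)}=z^{(0)}$. Then PAM converges to a point $\bar t$ with $(\bar w,\bar z)=\pm(\bar u,\bar v)$, where $(\bar u,\bar v)$ is a KKT point of (1). Moreover, $\|t^{(k)}-\bar t\|=O(k^{-1/(N-2)})$ for each bound $N$ in Theorem 3. For $m=2$ this rate is $O(k^{-1/(2n-2)})$, and it is best possible.*

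*Proof.* We have $\Phi(t^{(0)})\le\|\mathcal A\|_F-\alpha\le-\|\mathcal A\|_F$. By Theorem 1, the sequence converges to a KKT point $\bar t$ with value $-\sigma$, where $\sigma\ge\|\mathcal A\|_F$.

Let $Q$ be the symmetric matrix with entries $Q_{ik}=\sum_{j,l}a_{ijkl}\bar v_j\bar z_l$, so $\|Q\|_F\le\|\mathcal A\|_F$. Put $Q'=Q-\alpha\langle\bar v,\bar z\rangle I$. The KKT conditions give $Q'\bar w=-\sigma\bar u$ and $Q'\bar u=-\sigma\bar w$.

If $\bar w\ne\pm\bar u$, then $\bar u+\bar w$ and $\bar u-\bar w$ are eigenvectors of $Q$ whose eigenvalues differ by $2\sigma$. This gives $\|Q\|_F\ge\sqrt2\,\sigma>\|\mathcal A\|_F$, a contradiction. Hence $\bar w=\pm\bar u$, and likewise $\bar z=\pm\bar v$. The two signs agree, because $f_\alpha\le0$ and $\Phi(\bar t)<0$.

The map $(w,z)\mapsto(-w,-z)$ preserves $\Phi$. So Lemmas 1 and 4 show that $(\bar u,\bar v)$ is a KKT point of (1) with the same admissible numbers as $\bar t$. The rate follows from Theorems 1 and 3, and its sharpness for $m=2$ follows from Theorem 4. $\square$

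## 6 Conclusions

We have determined the worst-case orders of the BPP and the BMP up to a factor $C^m$. For fixed $m$, the exponential bound of [3] can be replaced by $O(n^{2m-2})$, and by nothing of smaller order. The BPP itself has worst-case order $\Theta(n^{m-1})$. The difference is caused by KKT points that the reformulation introduces. These are worst-case statements, and they are compatible with the fast convergence observed on random tensors in [3].

Several questions remain open. For $m=n$, we know only that $N_1^{1/(m+n)}$ lies asymptotically between $(1+\sqrt5)/2$ and $3$, and our bounds do not separate $N_1$ from $N_2$. For the size of an elasticity tensor, Example 1 and Theorem 3 give $10\le N_1(3,3)\le34$. Finally, our constructions do not use Cauchy tensors, and it would be interesting to know whether that class has a much smaller worst-case order.
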